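# The Iterated Wasserstein Transform with Random Radii Is Stable Without Doubling

Claude

*Autonomous unpublished manuscript*

## Abstract

Mémoli, Smith and Wan proved that one application of the Wasserstein transform with local truncations changes by $O(\sqrt\delta)$ when the data measure moves by $\delta$ in the $\ell^1$-Wasserstein distance, provided both measures satisfy a doubling condition. We treat any fixed number $k$ of iterations and arbitrary probability measures on a compact metric space, averaging the error over the data points. If the $k$ radii are drawn independently and uniformly from an interval of positive numbers, the expected error is $O(\delta\log^k(1/\delta))$, uniformly in both measures. For every $k$ there is a compact space on which this order is attained. For a fixed measure and almost every choice of radii, all perturbations simultaneously obey a square-root bound up to a logarithmic factor, and the exponent $1/2$ is optimal. These results hold for the $\ell^p$ transform with $1\le p<\infty$, and the upper bounds also hold for iterated mean shift. In contrast, when one radius is used twice, the second iterate can be discontinuous for a whole interval of radii, even among doubling measures.

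## 1. Introduction

Optimal transport compares probability measures through the cost of rearranging one into the other (Villani, 2008), and it has become a common tool in data analysis (Peyré & Cuturi, 2019). Mémoli et al. (2019) used it to define the *Wasserstein transform* (WT). The transform replaces each data point by the data measure conditioned on a ball around that point, and takes the Wasserstein distances between these local measures as the new metric. Like mean shift (MS) (Cheng, 1995), which it generalizes, WT is meant to be applied repeatedly.

The main theorem of Mémoli et al. (2019), their Theorem 4.3, says that the local measures of $\alpha$ and $\beta$ are uniformly $O(\sqrt{d_{W,1}(\alpha,\beta)})$-close. It concerns one application of the $\ell^1$ transform. It also requires both measures to have full support and to satisfy the *$\Lambda$-doubling condition*
$$\frac{\alpha(B_{r_1}(x))}{\alpha(B_{r_2}(x))}\le\Big(\frac{r_1}{r_2}\Big)^{\Lambda}\qquad(x\in\operatorname{supp}\alpha,\ r_1\ge r_2>0).\tag{1}$$
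This condition makes $r\mapsto\alpha(B_r(x))$ continuous, so it excludes every finite dataset with more than one point.

We remove all hypotheses on the measures and treat every iterate of the $\ell^p$ transform, for $1\le p<\infty$. In exchange, we average the error over the data points and draw a fresh radius at each step from an interval, which may be arbitrarily short. The modulus of continuity of the $k$th iterate is then at most of order $\delta\log^k(1/\delta)$ in expectation (Theorem 4.1). On general compact spaces none of the $k$ logarithms can be removed (Theorem 5.1). If the perturbation may be chosen after the radii, the optimal exponent is $1/2$ for every $k$, up to logarithms (Theorems 4.2 and 5.2).

Neither concession can simply be dropped. A bound uniform over points is false for general measures (Remark 4.6). With a repeated radius, the second iterate can be discontinuous even under (1) (Theorem 5.3).

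The closest later work is the expanded version of the original paper (Jin et al., arXiv:1810.07793), which treats Lipschitz and truncation kernels for $p=1$. McCabe & Perea (2026) prove a one-step Lipschitz bound for the triangular kernel, assuming a lower bound on local masses. For truncated covariances, Díaz Martínez et al. (2020) and Jin et al. (2020) prove $\ell^\infty$-Wasserstein stability under density bounds. Continuous-time particle systems with sharp cutoffs are known to be stable at regular solutions (Blondel et al., 2010; Carrillo et al., 2019), and Chen (2015) studies the consistency of iterated MS. We know of no earlier modulus of continuity for iterated truncations that holds for arbitrary measures.

## 2. Optimal Transport Concepts

For a compact metric space $(Z,d)$, let $\mathcal P(Z)$ be the set of Borel probability measures on $Z$, and let $\Pi(\mu,\nu)$ be the set of couplings of $\mu$ and $\nu$. For $1\le p<\infty$,
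$$d_{W,p}(\mu,\nu)^p:=\min_{\pi\in\Pi(\mu,\nu)}\int d^p\,d\pi .$$
This distance metrizes the weak topology, in which $\mathcal P(Z)$ is compact (Villani, 2008, Chapter 6).

Fix $p\in[1,\infty)$ and a compact metric space $(X,d)$ of diameter at most $D$. Put $X_0=X$ and $X_{j+1}=\mathcal P(X_j)$. We give each $X_j$ two metrics, starting from $\rho_0=\sigma_0=d$:

- $\rho_{j+1}$ is the distance $d_{W,1}$ over $(X_j,\rho_j)$;
- $\sigma_{j+1}$ is the distance $d_{W,p}$ over $(X_j,\sigma_j)$.

They induce the same compact topology and satisfy $\rho_j\le\sigma_j\le D$. They coincide when $p=1$. The transform will use $\sigma_j$, while errors will be measured in $\rho_j$.

**Lemma 2.1.** *For all $z,w,z',w'\in X_j$,*
$$|\sigma_j(z,w)^p-\sigma_j(z',w')^p|\le pD^{p-1}\big(\rho_j(z,z')+\rho_j(w,w')\big).$$

*Proof.* For $j=0$, use the mean value theorem. For points of $X_{j+1}$, glue a $\rho_j$-optimal coupling of $(z',z)$, a $\sigma_j^p$-optimal coupling of $(z,w)$, and a $\rho_j$-optimal coupling of $(w,w')$. Integrating the inequality for $j$ against the glued measure bounds $\sigma_{j+1}(z',w')^p-\sigma_{j+1}(z,w)^p$ as required. Then exchange the two pairs. ∎

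**Remark 2.2 (Means).** For compactly supported measures on $\mathbb R^m$, integrating $x-y$ against an optimal coupling gives $\|\mathrm{mean}(\mu)-\mathrm{mean}(\nu)\|\le d_{W,1}(\mu,\nu)$.

## 3. The Iterated Wasserstein Transform

### 3.1. Local Truncations

The *$\varepsilon$-truncation* of $\mu\in\mathcal P(X_j)$ at $z\in X_j$ is
$$m^{(\varepsilon)}_\mu(z):=\frac{\mu|_{B_\varepsilon(z)}}{\mu(B_\varepsilon(z))}\in X_{j+1},$$
where $B_\varepsilon(z)$ is the closed $\sigma_j$-ball. If the ball is null we put $m^{(\varepsilon)}_\mu(z)=\delta_z$. This does not happen on $\operatorname{supp}\mu$.

**Definition 1 (Iterated WT).** A *schedule* is a vector $\boldsymbol\varepsilon=(\varepsilon_1,\dots,\varepsilon_k)$ of positive radii. Given $\alpha\in\mathcal P(X)$, define maps $m^j_\alpha:X\to X_j$ by
$$m^0_\alpha(x)=x,\qquad \alpha_j=(m^j_\alpha)_\#\alpha,\qquad m^{j+1}_\alpha(x)=m^{(\varepsilon_{j+1})}_{\alpha_j}\big(m^j_\alpha(x)\big).$$
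The $j$th iterate of WT is the pseudometric $d^j_\alpha(x,x'):=\sigma_j(m^j_\alpha(x),m^j_\alpha(x'))$.

Thus $d^{j+1}_\alpha$ is the $\ell^p$-Wasserstein distance between truncations of $\alpha$ in the space $(X,d^j_\alpha)$. For $p=1$ and equal radii this is the iteration of Mémoli et al. (2019, Remark 3.1). By induction and Fubini's theorem, $m^j_\alpha(x)$ is a Borel function of $(x,\varepsilon_1,\dots,\varepsilon_j)$.

**Definition 2 (Errors).** For $\pi\in\Pi(\alpha,\beta)$ and a schedule common to both measures, put
$$\mathrm{err}_k(\pi):=\int\rho_k\big(m^k_\alpha(x),m^k_\beta(y)\big)\,d\pi(x,y).$$
We compare the output metrics by
$$\mathrm{GW}_k(\alpha,\beta):=\inf_{\pi\in\Pi(\alpha,\beta)}\iint\big|d^k_\alpha(x,x')^p-d^k_\beta(y,y')^p\big|\,d\pi(x,y)\,d\pi(x',y').$$

For an optimal coupling, $\mathrm{err}_0(\pi)=d_{W,1}(\alpha,\beta)$. The quantity $\mathrm{err}_1(\pi)$ is the mean $d_{W,1}$-distance between truncations at matched points. For $p=1$, $\mathrm{GW}_k$ is twice the $\ell^1$ Gromov–Wasserstein distance (Mémoli, 2011) between the transformed datasets.

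### 3.2. Iterated Mean Shift

For compact convex $X\subset\mathbb R^m$, mean shift with the truncation kernel is defined by $s^0_\alpha(x)=x$ and
$$s^{j+1}_\alpha(x)=\mathrm{mean}\Big(m^{(\varepsilon_{j+1})}_{(s^j_\alpha)_\#\alpha}\big(s^j_\alpha(x)\big)\Big).$$

## 4. Stability Under Perturbations of α

**Setup and assumptions.** Fix $k\ge1$ and $0<a<b$, and take $D\ge\max\{\operatorname{diam}X,b\}$. The symbol $\mathbb E$ denotes expectation over independent radii $\varepsilon_1,\dots,\varepsilon_k$, each uniform on $[a,b]$. Let $N_j<\infty$ be the least number of Borel sets of $\sigma_j$-diameter at most $a/2$ that cover $X_j$. Put
$$K:=p(D/a)^{p-1},\qquad \ell:=\min\{a,b-a\},\qquad \Gamma:=21KD/\ell .$$
None of these constants depends on the measures.

**Theorem 4.1 (Stability of iterated local truncations).** *Let $\alpha,\beta\in\mathcal P(X)$ and $0<\delta\le D$. If $\pi\in\Pi(\alpha,\beta)$ satisfies $\mathrm{err}_0(\pi)\le\delta$, then*
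$$\mathbb E\,\mathrm{err}_k(\pi)\le\Phi_k(\delta):=\Gamma^k\,\delta\prod_{j=0}^{k-1}\Big(N_j+\log\frac D\delta\Big).$$

As $\delta\to0$ we have $\Phi_k(\delta)\sim\Gamma^k\delta\log^k(1/\delta)$. The leading coefficient is therefore independent of the dimension of $X$. The numbers $N_j$, which grow very rapidly with $j$, enter only the lower-order terms.

In the next theorem, $\beta$ may depend on the radii.

**Theorem 4.2 (Stability under all perturbations at once).** *Let $\alpha\in\mathcal P(X)$.*

*(i) For each $\delta\in(0,D]$ there is a Borel function $M_\delta$ on $[a,b]^k$ such that $\mathrm{err}_k(\pi)\le M_\delta(\boldsymbol\varepsilon)$ for every $\boldsymbol\varepsilon$, every $\beta$ and every $\pi\in\Pi(\alpha,\beta)$ with $\mathrm{err}_0(\pi)\le\delta$, and*
$$\mathbb E\,M_\delta\le(\Gamma+2)^k\sqrt{D\delta}\,\prod_{j=0}^{k-1}\Big(N_j+\log\frac D\delta\Big).$$

*(ii) Let $\tau>0$. For almost every $\boldsymbol\varepsilon\in[a,b]^k$ there is $C<\infty$, depending on $\alpha$, $\tau$ and $\boldsymbol\varepsilon$, such that for all $\delta,\beta,\pi$ as in (i),*
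$$\mathrm{err}_k(\pi)\le C\sqrt\delta\,\Big(1+\log\frac D\delta\Big)^{1+\tau}.$$

Before proving these theorems we record two consequences.

**Theorem 4.3 (Stability of $d^k_\alpha$).** *For every schedule and every $\pi\in\Pi(\alpha,\beta)$,*
$$\mathrm{GW}_k(\alpha,\beta)\le2pD^{p-1}\,\mathrm{err}_k(\pi).$$
*In particular, $\mathbb E\,\mathrm{GW}_k(\alpha,\beta)\le2pD^{p-1}\Phi_k(\delta)$ whenever $\delta\in(0,D]$ and $d_{W,1}(\alpha,\beta)\le\delta$.*

*Proof.* Integrate Lemma 2.1 against $\pi\otimes\pi$, then apply Theorem 4.1 to an optimal coupling. ∎

**Theorem 4.4 (Stability of iterated mean shift).** *Let $X\subset\mathbb R^m$ be compact and convex, and let $p=1$. Theorems 4.1 and 4.2 hold with $\mathrm{err}_k(\pi)$ replaced by $\int\|s^k_\alpha(x)-s^k_\beta(y)\|\,d\pi$ and with every $N_j$ replaced by $N_0$.*

*Proof.* In Sections 4.1 and 4.2, use the $X$-valued maps $s^j_\alpha,s^j_\beta$ in place of $m^j_\alpha,m^j_\beta$. By Remark 2.2, the bound of Claim 1 below also bounds the distance between the means of the two truncations. The proofs are otherwise unchanged. ∎

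**Remark 4.5 (Sampling).** Let $\hat\alpha_n$ be the empirical measure of $n$ independent samples from $\alpha$, drawn independently of the radii. Since $\Phi_k(\max\{t,\delta\})\le(1+t/\delta)\Phi_k(\delta)$, the expected value of $\mathrm{GW}_k(\alpha,\hat\alpha_n)$ is at most $4pD^{p-1}\Phi_k(\delta)$ whenever that of $d_{W,1}(\alpha,\hat\alpha_n)$ is at most $\delta$. For $X\subset\mathbb R^m$ with $m\ge3$, one can take $\delta=O(n^{-1/m})$ (Fournier & Guillin, 2015). This gives the rate $O(n^{-1/m}\log^kn)$ for every $\alpha$.

**Remark 4.6 (Why the error is averaged over points).** Let $\lambda$ be the uniform probability measure on $[0,3]$, and put $\alpha=(\delta_0+\lambda)/2$ and $\beta=(\delta_h+\lambda)/2$. For $\varepsilon\in[1,2]$ and $x=\varepsilon+h$, the measure $m^{(\varepsilon)}_\beta(x)$ has an atom of mass at least $1/2$. The measure $m^{(\varepsilon)}_\alpha(x)$ is uniform on an interval of length at least $2$. So for every such radius, the supremum over $x$ of their distance stays bounded below as $h\to0$.

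### 4.1. The Proof of Theorem 4.1

We first analyze one step. Fix $j$ and write $\rho,\sigma,N$ for $\rho_j,\sigma_j,N_j$. Let $(\Omega,\pi)$ be a probability space, let $f:\Omega\to X_j$ be measurable, and put $\mu=f_\#\pi$. For $\varepsilon\in[a,b]$ define
$$V_\varepsilon(\omega)=\mu\big(B_\varepsilon(f(\omega))\big),\qquad v(\omega)=\mu\big(B_{a/2}(f(\omega))\big)\le V_\varepsilon(\omega).$$
Partition $X_j$ into $N$ sets of diameter at most $a/2$. On the preimage of each cell, $v$ is at least the $\mu$-measure of that cell. Hence
$$\int\frac{d\pi}{v}\le N.\tag{2}$$
This estimate is familiar from nonparametric regression (Györfi et al., 2002) and from the study of averaging operators (Aldaz, 2017).

For measurable $u:\Omega\to[0,D]$ write $\bar u=\int u\,d\pi$, and define
$$R_\varepsilon(\omega)=\big\{\omega':\ |\sigma(f(\omega),f(\omega'))-\varepsilon|\le K(u(\omega)+u(\omega'))\big\},$$
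$$H_\varepsilon u(\omega)=\min\Big\{D,\ \frac{\bar u+D\,\pi(R_\varepsilon(\omega))}{V_\varepsilon(\omega)}\Big\}.$$
Quotients with denominator zero are read as $+\infty$. Thickened boundaries like $R_\varepsilon$ play a similar role in Carrillo et al. (2019).

**Claim 1.** *Let $g:\Omega\to X_j$ be measurable and put $\nu=g_\#\pi$. Suppose that $\rho(f,g)\le u$ on a measurable set $G$ with $\pi(G^c)\le\eta$. Then for every $\omega\in G$,*
$$\rho_{j+1}\big(m^{(\varepsilon)}_\mu(f(\omega)),\,m^{(\varepsilon)}_\nu(g(\omega))\big)\le H_\varepsilon u(\omega)+\frac{2D\eta}{V_\varepsilon(\omega)}.$$

*Proof of Claim 1.* Let $S=f^{-1}B_\varepsilon(f(\omega))$ and $S'=g^{-1}B_\varepsilon(g(\omega))$. We may assume that $V:=V_\varepsilon(\omega)=\pi(S)$ is positive. We show that the left side is at most
$$\frac1V\Big(\int\rho(f,g)\,d\pi+D\,\pi(S\triangle S')\Big).\tag{3}$$
If $\pi(S')=0$, then (3) is at least $D$ and there is nothing to prove. Otherwise we couple the common mass, a standard step also used by McCabe & Perea (2026). The measure
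$$(f,g)_\#(\pi|_{S\cap S'})\big/\max\{\pi(S),\pi(S')\}$$
has marginals dominated by the two truncations. Its mass falls short of $1$ by at most $\pi(S\triangle S')/V$. Completing it to a coupling gives (3).

Now let $\omega'\in G\cap(S\triangle S')$, and put $s=\sigma(f(\omega),f(\omega'))$ and $t=\sigma(g(\omega),g(\omega'))$. One of $s,t$ is at most $\varepsilon$ and the other exceeds $\varepsilon\ge a$. By Lemma 2.1,
$$|s-\varepsilon|\le|s-t|\le a^{1-p}|s^p-t^p|\le K(u(\omega)+u(\omega')).$$
Thus $\pi(S\triangle S')\le\pi(R_\varepsilon(\omega))+\eta$. Also $\int\rho(f,g)\,d\pi\le\bar u+D\eta$. Insert these bounds into (3) and use $\rho_{j+1}\le D$. ∎

**Claim 2.** *Let $\Theta(t)=t(N+\log(D/t))$, with $\Theta(0)=0$. For $\varepsilon$ uniform on $[a,b]$,*
$$\mathbb E\int H_\varepsilon u\,d\pi\le\Gamma\,\Theta(\bar u).\tag{4}$$
*If $v\ge v_*>0$ almost everywhere, then also*
$$\mathbb E\int H_\varepsilon u\,d\pi\le\Gamma\,\bar u\,\big(N+\log(1/v_*)\big).\tag{5}$$

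The proof uses the principle that a random radius costs only the logarithm of a volume ratio. We borrow it from the theory of random metric partitions (Fakcharoenphol et al., 2004).

*Proof of Claim 2.* Fix $\omega$ with $v=v(\omega)>0$. Put $s=2Ku(\omega)$ and $r(\omega')=\sigma(f(\omega),f(\omega'))$. Then $R_\varepsilon(\omega)\subset R'\cup R''$, where
$$R'=\{\omega':|r(\omega')-\varepsilon|\le2Ku(\omega')\},\qquad R''=\{\omega':|r(\omega')-\varepsilon|\le s\}.$$
With $F(t)=\mu(B_t(f(\omega)))$, we obtain
$$H_\varepsilon u(\omega)\le\frac{\bar u+D\pi(R')}{v}+D\min\Big\{1,\frac{\pi(R'')}{F(\varepsilon)}\Big\}.$$
By Fubini's theorem, $\mathbb E\,\pi(R')\le4K\bar u/(b-a)$.

Suppose that $s\le a/2$. For all but countably many $\varepsilon$, the number $q=\pi(R'')$ equals $F(\varepsilon+s)-F(\varepsilon-s)$. For these $\varepsilon$,
$$\min\Big\{1,\frac q{F(\varepsilon)}\Big\}\le\frac{2q}{q+F(\varepsilon)}\le\frac{2q}{F(\varepsilon+s)}\le2\log\frac{F(\varepsilon+s)}{F(\varepsilon-s)}.$$
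Since $v\le F\le1$ on $[a/2,\infty)$,
$$\int_a^b\log\frac{F(\varepsilon+s)}{F(\varepsilon-s)}\,d\varepsilon=\int_{b-s}^{b+s}\log F-\int_{a-s}^{a+s}\log F\le2s\log\frac1v.$$
If instead $s>a/2$, the minimum is at most $1\le2s/a$. In both cases its expectation is at most $(4s/\ell)(1+\log(1/v))$. As $KD/\ell\ge1$, it follows that
$$\mathbb E\,H_\varepsilon u(\omega)\le\frac{KD}\ell\Big(\frac{5\bar u}{v(\omega)}+8u(\omega)+8u(\omega)\log\frac1{v(\omega)}\Big).$$
Integrating and using (2) gives
$$\mathbb E\int H_\varepsilon u\,d\pi\le\frac{KD}\ell\Big(13N\bar u+8\int u\log\frac1v\,d\pi\Big).$$
This proves (5), and it proves (4) when $\bar u=0$. If $\bar u>0$, apply Jensen's inequality to the probability measure $u\,d\pi/\bar u$ and use (2) again:
$$\int u\log\frac1v\,d\pi\le\bar u\log\Big(\frac1{\bar u}\int\frac uv\,d\pi\Big)\le\bar u\log\frac{DN}{\bar u}\le\Theta(\bar u).$$
This proves (4). ∎

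*Proof of Theorem 4.1.* Write $\Theta_j$ for $\Theta$ with $N=N_j$. It is concave and nondecreasing on $[0,D]$. Considering the cases $t\le\delta$ and $t>\delta$ separately shows that
$$\Theta_j(t)\le M\,\Theta_j(\delta)\quad\text{whenever } M\ge1\text{ and }0\le t\le\min\{D,M\delta\}.\tag{6}$$

Condition on $\varepsilon_1,\dots,\varepsilon_j$. Apply the two claims on $\Omega=X\times X$, with $f(x,y)=m^j_\alpha(x)$, $g(x,y)=m^j_\beta(y)$, $u=\rho_j(f,g)$, $G=\Omega$ and $\eta=0$. The conditional expectation of $\mathrm{err}_{j+1}(\pi)$ is then at most $\Gamma\Theta_j(\mathrm{err}_j(\pi))$.

By concavity, the numbers $t_j=\mathbb E\,\mathrm{err}_j(\pi)$ satisfy $t_{j+1}\le\Gamma\Theta_j(t_j)$. Since $t_0\le\delta$, induction with (6) gives the theorem. ∎

### 4.2. The Proof of Theorem 4.2

We construct a majorant of the pointwise error that does not depend on $\beta$. The same exceptional set serves at every step, so a square root is lost only once.

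*Proof of Theorem 4.2.* Put $h=\sqrt{D\delta}$. Define functions on $X$ by
$$U_0\equiv h,\qquad U_{j+1}=\min\big\{D,\ H_{\varepsilon_{j+1}}U_j+2h/V_{\varepsilon_{j+1}}\big\},$$
where $H$ and $V$ are formed from the probability space $(X,\alpha)$ and the map $f=m^j_\alpha$. Let $M_\delta=\int U_k\,d\alpha$.

Take any $\beta$ and $\pi$ as in the statement, and let $G=\{(x,y):d(x,y)\le h\}$. By Markov's inequality, $\pi(G^c)\le h/D$. We claim that
$$\rho_j\big(m^j_\alpha(x),m^j_\beta(y)\big)\le U_j(x)\qquad\text{for all }(x,y)\in G.\tag{7}$$
This is clear for $j=0$. For the inductive step, apply Claim 1 on $(X\times X,\pi)$ with $u(x,y)=U_j(x)$ and $\eta=h/D$. Both $f$ and $u$ depend only on $x$, so $H$ and $V$ agree with their counterparts on $(X,\alpha)$. This proves (7).

Integrating (7), and bounding the distance by $D$ on $G^c$, gives
$$\mathrm{err}_k(\pi)\le Y_k,\qquad\text{where } Y_j:=h+\int U_j\,d\alpha.$$
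To account for the contribution of $G^c$, we enlarge the majorant and from now on take $M_\delta:=\min\{D,Y_k\}$.

*(i)* Let $t_j=\mathbb E\int U_j\,d\alpha$. By (2), (4) and concavity,
$$t_{j+1}\le\Gamma\Theta_j(t_j)+2hN_j .$$
Let $B_j=\prod_{i<j}(\Gamma+2)(N_i+\log(D/h))$. Since $t_0=h$, induction with (6), applied with $h$ in place of $\delta$, gives $t_j\le B_jh$. Hence $\mathbb E M_\delta\le\min\{D,(B_k+1)h\}$.

If $\log(D/h)\le1$, then $D\le3h$ and (i) follows. Otherwise $\log(D/\delta)=2\log(D/h)\ge\log(D/h)+1$. Replacing $\log(D/h)$ by $\log(D/\delta)$ then increases $B_k$ by at least $1$, and (i) follows again.

*(ii)* Let $v_j$ be the essential infimum of $z\mapsto\alpha_j(B_{a/2}(z))$ with respect to $\alpha_j$. It is positive, because finitely many balls of radius $a/4$ centered in $\operatorname{supp}\alpha_j$ cover that support. Put $Q_j=\Gamma(N_j+\log(1/v_j))$. This is a finite measurable function of $\varepsilon_1,\dots,\varepsilon_j$, and it does not depend on $\delta$.

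By (2), (5) and $2N_j+1\le\Gamma N_j$,
$$\mathbb E[Y_{j+1}\mid\varepsilon_1,\dots,\varepsilon_j]\le Q_jY_j.$$
Since $Y_0=2h$, we obtain $\mathbb E[M_\delta/(Q_0\cdots Q_{k-1})]\le2\sqrt{D\delta}$. With $\delta_n=2^{1-n}D$, it follows that
$$\sum_{n\ge1}n^{-1-\tau}\,M_{\delta_n}/\sqrt{\delta_n}<\infty\quad\text{almost surely.}$$
For $\delta\in(\delta_{n+1},\delta_n]$ we have $\mathrm{err}_k(\pi)\le M_{\delta_n}$, which gives (ii). ∎

**Remark 4.7 (Prescribed radii).** Inequality (7) holds for every schedule. For $k=p=1$ and $y=x$ it gives
$$d_{W,1}\big(m^{(\varepsilon)}_\alpha(x),m^{(\varepsilon)}_\beta(x)\big)\le\frac{3h+D\,\alpha\{|d(x,\cdot)-\varepsilon|\le2h\}}{\alpha(B_\varepsilon(x))}.$$
Under full support and (1), the right side is $O(\sqrt\delta)$ uniformly in $x$. This recovers the modulus of Mémoli et al. (2019).

For general $k$, suppose that $(\alpha\otimes\alpha)\{d^j_\alpha=\varepsilon_{j+1}\}=0$ for all $j<k$. Since $V_{\varepsilon_{j+1}}\ge v_j$ almost everywhere, induction gives $\int U_j\,d\alpha\to0$ as $h\to0$. The $k$th iterate is therefore continuous at $\alpha$ for any such schedule, constant or not.

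## 5. Optimality and Counterexamples

We state the lower bounds for $\mathrm{GW}_k$. By Theorem 4.3 they also apply to $\mathrm{err}_k(\pi)$, for every coupling $\pi$.

### 5.1. Each Iteration Costs a Logarithm

**Theorem 5.1 (Optimality of Theorem 4.1).** *For all $k\ge1$, $p\in[1,\infty)$ and $0<a<b$, there are a compact metric space $X$ and $c_0>0$ with the following property. For every sufficiently small $\delta>0$ there are $\alpha,\beta\in\mathcal P(X)$ with $d_{W,1}(\alpha,\beta)=\delta$ and*
$$\mathbb E\,\mathrm{GW}_k(\alpha,\beta)\ge c_0\,\delta\log^k(1/\delta).$$

In the construction, a very light atom, the *probe*, visits $k$ stations in turn. At each one, the boundary of its ball cuts a curve that has density proportional to $e^{Ls}$ and oscillates with frequency $L\asymp\log(1/\delta)$. This multiplies a small displacement of the probe by about $L$. The transform moves the curves too, so each curve is delivered along a separate track and arrives just when it is needed.

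*Proof.* **The space.** The *stations* are copies of $[-1,1]^2$, with coordinates $(t,y)$ and metric $\frac a8\|\cdot\|_\infty$. They are indexed by the pairs $(j,i)$ with $0\le i<j\le k$, together with $(0,0)$ and the *sink* $(k+1,0)$. The *successor* of $(j,i)$ is $(j,i-1)$ if $i\ge1$. The successor of $(j,0)$ is $(j+1,0)$ for $j\le k$. The sink is its own successor.

Put $c=a^p$. For $x=(t,y)$ in a station $(j,i)$ other than the sink, and $x'=(t',y')$ in its successor, set
$$d(x,x')^p=\begin{cases}c+\eta(t'-t)&\text{if }i\ge1,\\ c+\eta(t'-y)&\text{if }i=0.\end{cases}\tag{8}$$
Between any other two distinct stations set $d^p=c+3\eta$. Choose $\eta\in(0,c/8]$ so small that:

- $c+3\eta\le b^p$;
- distances between distinct stations lie in $[3a/4,3a/2]$;
- these distances are $1$-Lipschitz as either point moves within its station.

Then $d$ is a metric on the disjoint union $X$ of the stations, and $X$ is compact.

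**The measures.** Let $L$ be large and put $\tau=1/(4k)$. Each station initially holds one *family* of particles, which keeps the name of that station.

- For $1\le j\le k$, family $(j,i)$ consists of the points $(s,\frac14\cos Ls)$, labelled by $s\in[-1,1-i\tau]$, with measure $w_{j,i}\,e^{Ls}ds$.
- Family $(0,0)$ is the probe, an atom of mass $w=w_{0,0}$ at the point $(0,Y_0)$.
- Family $(k+1,0)$ is an atom of mass $w_{k+1,0}$ at the point $(-1,0)$.

Order the families by increasing $j$ and, for equal $j$, by decreasing $i$. Let each coefficient $w_{j,i}$ be $e^{3L}$ times the preceding one, and normalize the total mass to $1$. Take $Y_0=0$ for $\alpha$ and $Y_0=L^{-k}$ for $\beta$. Then
$$\delta=d_{W,1}(\alpha,\beta)=\tfrac a8\,wL^{-k},\qquad\log(1/\delta)\asymp L.\tag{9}$$
As $L$ varies, $\delta$ takes all sufficiently small values.

We condition on the event that $\varepsilon_n^p=c+\eta r_n$ with $r_n\in[\tau/2,\tau]$ for all $n$. Its probability is positive and independent of $L$. On this event the $r_n$ are independent, with densities bounded below on $[\tau/2,\tau]$. Put $E_n=r_1+\dots+r_n$.

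Below, $\approx$ means equality up to $O(e^{-\gamma L})$ for some $\gamma>0$, uniformly over particles and over schedules in this event. We describe the evolution of $\alpha$. The same description applies to $\beta$.

**Tracking the particles.** Define $P_n(x)\in\mathcal P(X)$ as follows. Let $P_0(x)=\delta_x$, and let $P_n(x)$ be the $\alpha$-average of $P_{n-1}(x')$ over the ball $\{x':d^{n-1}_\alpha(x,x')\le\varepsilon_n\}$.

If bounded Borel functions $F,F'$ satisfy $F(x)+F'(x')\le d(x,x')^p$ on $X\times X$, then
$$\int F\,dP_n(x)+\int F'\,dP_n(x')\le d^n_\alpha(x,x')^p.\tag{10}$$
Indeed, extend $F$ and $F'$ from $X_{n-1}$ to $X_n$ by integration. Integrating against an optimal coupling carries the inequality from $\sigma_{n-1}^p$ to $\sigma_n^p$. The same argument works with both inequalities reversed.

Let $t_n(x)$ and $y_n(x)$ be the means of the two coordinates under $P_n(x)$. For every particle, $|y_n|\le1/4$. Say that $x$ is *at station $S$ at time $n$* if $P_n(x)(S)\approx1$.

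On the product of two distinct stations $S$ and $S'$, the function $d^p$ has the form $F(x)+F'(x')$. On all of $X\times X$, it differs from this expression by at most $C(\mathbf 1_{S^c}(x)+\mathbf 1_{S'^c}(x'))$. Hence (10) and its reverse give the following rule.

> For particles at distinct stations at time $n$, $(d^n_\alpha)^p$ is given up to $\approx$ by the formula for $d^p$, with $(t_n,y_n)$ as coordinates. For particles at the same station, $(d^n_\alpha)^p\le c/4+O(e^{-\gamma L})$.

**Claim 3.** *For large $L$ and $0\le n\le k$, the following hold.*

*(a) At time $n$, each particle is at the $n$th successor of its initial station. The sink atom has $t_n\approx-1$.*

*(b) If $1\le j\le k$ and $n\le i$, then particle $s$ of family $(j,i)$ has*
$$t_n\approx s+E_n-\frac nL,\qquad y_n\approx\tfrac14\operatorname{Re}\big[(1+\mathbf i)^{-n}e^{\mathbf iL(s+E_n)}\big],\qquad\text{where }\mathbf i=\sqrt{-1}.$$

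*(c) For $n\ge1$, the value $Y_n$ of $y_n$ at the probe satisfies*
$$Y_n\approx A_n\cos\big(L(Y_{n-1}+r_n)+\theta_n\big),\qquad A_n=\tfrac14\,2^{-n/2},\quad\theta_n=n-1-\tfrac{n\pi}4.$$

*Proof of Claim 3.* The case $n=0$ is clear. Assume the claim at time $n-1$, and let $x$ be at station $S$ at that time. By the rule above, the ball of $x$ contains only particles at $S$, at its predecessors, and at its successor.

Suppose first that $S$ is $(k,0)$ or the sink. Then the ball contains the sink atom, whose mass is $\approx1$. So $P_n(x)$ is exponentially close in total variation to the measure $P_{n-1}$ of that atom. This gives (a) for $x$.

In the remaining two cases we identify a *leading family*, which is at the successor of $S$, and a threshold $T$.

*Case 1: $S=(j,i)$ with $i\ge1$.* Then $x$ is a particle $s$ of family $(j,i+n-1)$. The leading family is $(j,i+n-2)$, and $T=s+r_n$.

*Case 2: $S=(j,0)$ with $j<k$.* By (a), we have $j\ge n-1$. So family $(j+1,n-1)$ exists, and we take it as the leading family. Put
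$$T=y_{n-1}(x)+r_n-E_{n-1}+\frac{n-1}L\in\big[-\tfrac12,\tfrac34\big].$$

In both cases $T$ lies between $-1+\tau/2$ and the largest label of the leading family. Part (b) applies to that family at time $n-1$. By (8), the labels of its particles in the ball form the interval $[-1,T]$, apart from changes within distance $O(e^{-\gamma L})$ of $T$.

Let $w'$ be the coefficient of the leading family. Its mass in the ball is at least $(\tau/4)e^{-L}w'$. By (a), every other family meeting the ball precedes it in our order, so these families have total mass $O(e^{-2L}w')$.

Consequently, up to an exponentially small error in total variation, a random particle of the ball belongs to the leading family and has a label $s'$ with density $Le^{L(s'-T)}\mathbf 1_{s'\le T}$. The tail $s'<-1$ of this density has exponentially small mass and first moment. Under this density, the mean of $s'$ is $T-1/L$ and the mean of $e^{\mathbf iLs'}$ is $e^{\mathbf iLT}/(1+\mathbf i)$.

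It follows that $x$ is at the successor of $S$ at time $n$. Averaging (b) over the leading family gives
$$t_n(x)\approx T+E_{n-1}-\frac nL,\qquad y_n(x)\approx\tfrac14\operatorname{Re}\big[(1+\mathbf i)^{-n}e^{\mathbf iL(T+E_{n-1})}\big].$$
Substituting the value of $T$ yields (b) in Case 1 and (c) in Case 2. ∎

**Amplification.** Let $Z_n$ and $Z_n'$ solve the recursion in (c) exactly, starting from $0$ and $L^{-k}$. Each step is $L$-Lipschitz. Hence $Y_n\approx Z_n$ for $\alpha$ and $Y_n\approx Z'_n$ for $\beta$, and the gap $g_n=|Z_n-Z_n'|$ is at most $L^{n-k}$.

For $n\le k$ we have $Lg_{n-1}\le1$, so
$$g_n=2A_n\sin(Lg_{n-1}/2)\,|\sin(Lr_n+\xi_n)|\ge\tfrac12A_nLg_{n-1}\,|\sin(Lr_n+\xi_n)|,$$
where $\xi_n$ depends only on $r_1,\dots,r_{n-1}$. Given these, the probability that $|\sin(Lr_n+\xi_n)|\ge1/2$ is bounded below, uniformly for large $L$. Therefore $g_k\ge\prod_{n\le k}(A_n/4)$ with probability bounded below.

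At time $k$ the probe is at $(k,0)$ and every other particle is at the sink. So only pairs containing the probe contribute to
$$I(\alpha):=\iint\big(d^k_\alpha(x,x')^p-c/2\big)_+\,d\alpha\,d\alpha .$$
Since the sink atom has mass $\approx1$, formula (8) gives
$$I(\alpha)=2w\big(c/2-\eta-\eta Z_k+O(e^{-\gamma L})\big).$$
The same holds for $\beta$ with $Z'_k$. Thus
$$\mathrm{GW}_k(\alpha,\beta)\ge|I(\alpha)-I(\beta)|=2w\eta\big(g_k+O(e^{-\gamma L})\big).$$
For large $L$, the expectation is at least a constant times $w$. By (9), $w\asymp\delta\log^k(1/\delta)$. ∎

### 5.2. Perturbations That Depend on the Radii

**Theorem 5.2 (Optimality of the exponent in Theorem 4.2).** *For all $k\ge1$, $p\in[1,\infty)$ and $0<a<b$, there are a compact space $X$, a measure $\alpha\in\mathcal P(X)$, an interval $J\subset[a,b]$ of positive length, and $c_0>0$ with the following property. For every schedule in $J\times[a,b]^{k-1}$ and all small $\delta$, some $\beta$ satisfies $d_{W,1}(\alpha,\beta)\le\delta$ and $\mathrm{GW}_k(\alpha,\beta)\ge c_0\sqrt\delta$.*

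*Proof.* Let $I=[a,\min\{b,5a/4\}]$, and let $J$ be its middle third. Let $X$ consist of $\{0\}\cup I\subset\mathbb R$ and one further point $z$, at distance $4b$ from each point of $I$ and $4b+a/2$ from $0$.

Consider any measure $\mu$ with mass $q$ at $0$, mass $1/2$ on $I$, and $w:=\mu([a,\varepsilon_1])\ge1/7$. Here $q>0$ is a small constant. The first truncation at $x\ne z$ gives the point $0$ the mass
$$\frac q{q+w}\ \text{ if }x=0,\qquad\frac q{q+1/2}\ \text{ if }x\in[a,\varepsilon_1],\qquad0\ \text{ otherwise.}$$
Its remaining mass lies in $I$, which has diameter at most $a/4$. So for small $q$, the set $\{0\}\cup I$ has $d^1_\mu$-diameter less than $a$.

The second step collapses this set to a point and replaces $d^1_\mu(\cdot,z)^p$ by its average over the set. Later steps change nothing. Hence for every $k\ge1$,
$$\iint\big((d^k_\mu)^p-(4b)^p\big)_+\,d\mu\,d\mu=C_q\Big(\frac q{q+w}+\frac w{q+1/2}\Big),$$
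where $C_q>0$ does not depend on $w$. For small $q$, the bracket has derivative at least $1$ for $w\ge1/7$.

Let $\alpha$ be the measure of this kind that is uniform on $I$, so that $w\ge1/6$. Obtain $\beta$ by moving the mass of $(\varepsilon_1-h,\varepsilon_1]$ to the point $\varepsilon_1+h$. This costs $O(h^2)$ and lowers $w$ by a constant times $h$. Take $h$ to be a small multiple of $\sqrt\delta$. ∎

### 5.3. Using the Same Radius Twice

**Theorem 5.3 (Discontinuity of the second iterate).** *Let $p=1$. There are a compact space $X$ and fully supported measures $\alpha_M$, $M\in[1000,1001]$, with the following properties. They depend continuously on $M$ and satisfy (1) with a common $\Lambda$. For every schedule $(\varepsilon,\varepsilon)$ with $\varepsilon\in[1.6,1.7]$,*
$$\mathrm{GW}_2(\alpha_{1000},\alpha_M)\ge c_0\qquad\text{for all }M\in(1000,1001],$$
*where $c_0>0$ is an absolute constant.*

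*Proof.* **The space.** Let $\mathbb T$ be a circle with arc-length distance $|\cdot|$ and diameter $1$. Choose an increasing bi-Lipschitz bijection $\psi:[0,1]\to[1,2]$ such that
$$\psi^{-1}(\varepsilon)=\frac1{1000}\cdot\frac{2\varepsilon}{1.9-\varepsilon}\qquad\text{for }\varepsilon\in[1.6,1.7].$$
Let $X$ consist of four copies $A,B,A',B'$ of $\mathbb T^2$. For points $(\theta,\phi)$ and $(\theta',\phi')$, put $r=|\theta-\theta'|+|\phi-\phi'|$ and define the distance as follows.

| Pieces | Distance |
|---|---|
| the same piece | $\min\{1,\operatorname{Lip}(\psi)\,r\}+r/20$ |
| $A$ and $B$, or $A'$ and $B'$ | $\psi(\lvert\theta-\theta'\rvert)$ |
| $A$ and $A'$ | $1+\lvert\phi-\phi'\rvert/10$ |
| any other pair | $1.9+\lvert\phi-\phi'\rvert/10$ |

Each piece is a metric space of diameter $1.1$. Distances between pieces lie in $[1,2]$ and are $1$-Lipschitz as either point moves within its piece. So $X$ is a compact metric space.

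Let $\alpha_M$ be uniform on each piece, with weights $1,M,1,M$ on $A,B,A',B'$, normalized to total mass $1$. The function $V(s)=\alpha_M(B_s(x))$ is Lipschitz, and for small $s$ it equals a positive constant times $s^2$. Both statements are uniform in $x$ and $M$. Thus $sV'(s)/V(s)$ is bounded almost everywhere, and integration gives (1).

**The first step.** Put $w=M\psi^{-1}(\varepsilon)\in[10,18]$. The $\varepsilon$-ball of a point of $A$ consists of $A$, $A'$, and a band $(\text{arc})\times\mathbb T$ of weight $w$ in $B$. The ball of a point of $B$ consists of $B$ and a band in $A$ of relative mass less than $10^{-4}$. The primed pieces are symmetric. We obtain three facts.

1. On $A\times A'$, we have $d^1_{\alpha_M}=1.9\,w/(2+w)$. Indeed, $d_{W,1}$ depends only on the difference of the two measures, and the two bands are optimally coupled by matching $\phi$. This value equals $\varepsilon$ if $M=1000$ and exceeds $\varepsilon$ if $M>1000$.

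2. Within $A\cup B$, we have $d^1_{\alpha_M}\le\frac56(1.1)+\frac16(2)<\varepsilon$. This is because every truncation centered there gives mass at least $5/6$ to $B$. The same bound holds within $A'\cup B'$.

3. Between $A\cup B$ and $B'$, we have $d^1_{\alpha_M}\ge1.9-0.9/12-10^{-4}>\varepsilon$. To see this, integrate the $1$-Lipschitz function $d(\cdot,B')$ against the two truncations. The same bound holds between $A'\cup B'$ and $B$.

**The second step.** If $M>1000$, every $\varepsilon$-ball for $d^1_{\alpha_M}$ is either $A\cup B$ or $A'\cup B'$. So each value of $d^2_{\alpha_M}$ is either $0$ or at least $\varepsilon$.

If $M=1000$, the ball of $y\in B$ is $A\cup B$, whereas the ball of $x\in A$ is $A\cup B\cup A'$. The extra piece has relative mass $1/1002$ and lies at distance at least $\varepsilon$ from $A\cup B$. Hence
$$\frac\varepsilon{1002}\le d^2_{\alpha_{1000}}(x,y)\le\frac2{1002}\qquad\text{on }A\times B.$$
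These values differ by at least $\varepsilon/1002$ from every value of $d^2_{\alpha_M}$ with $M>1000$. Therefore
$$\mathrm{GW}_2(\alpha_{1000},\alpha_M)\ge\alpha_{1000}(A)\,\alpha_{1000}(B)\cdot\frac{1.6}{1002}.\qquad∎$$

## 6. Conclusions

With independent random radii, each iterate of the Wasserstein transform is stable on average over the data, for all probability measures on a compact space. The modulus $\delta\log^k(1/\delta)$ is optimal in this generality, and the same upper bound holds for mean shift. The doubling condition alone does not give stability for a repeated radius.

Several questions remain open. The space in Theorem 5.1 is non-Euclidean and depends on $k$, so fewer logarithms may suffice in a fixed Euclidean dimension. We have not determined the best logarithmic factor in Theorem 4.2. We also do not know whether the covering numbers $N_j$ can be replaced by constants of moderate growth, as they can for mean shift.
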